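\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem, amsmath, amssymb, amsthm, hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Loss}{\mathcal{L}}
\DeclareMathOperator{\dist}{dist}

\title{Why Small Steps Do Not Stabilize ReLU Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a coercive analytic loss, gradient descent converges once its steps are small enough. We show that ReLU networks have no such threshold, and that their small-step dynamics is as rich as that of an arbitrary differential equation. Given any inward-pointing vector field on a ball, we construct a network with one hidden layer and a finite training set on which full-batch gradient descent, with square loss and weight decay, makes the predictions follow that field to any prescribed $C^1$ accuracy. One training set and one open set of initializations serve for all small constant steps, and for steps decaying as fast as $t^{-1/2}$. In particular, the training loss can converge while the predictions remain chaotic forever, with an amplitude independent of the step size. No analytic surrogate of ReLU reproduces this at small steps.
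\end{abstract}

\section{Introduction}
\label{sec:intro}

The usual remedy for unstable training is a smaller learning rate. For coercive analytic losses this is a theorem: below a threshold set by the Lipschitz constant of the gradient, the iterates converge \cite{AMA}. Katende \cite{Katende} pointed out that ReLU losses have no such constant and that the constants of smooth surrogates diverge, and proposed bounding generalized Jacobians of the update map along the trajectory instead.

This leaves open whether ReLU breaks only the smooth proofs or also their conclusions. Much of the existing theory points to the first answer. With vanishing steps, bounded subgradient sequences approach the critical set and their loss values converge \cite{DDKL,BP}. With steps of order $1/t$ the iterates converge too \cite{LaiSong}. Training is sensitive to initialization in experiments \cite{Kwok}, but the proofs of chaos that we know of use steps that are large relative to the curvature \cite{KongTao,Chen,LiangMontufar}.

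This note shows that the conclusions fail, and that essentially any dynamics can take their place. For the architecture $W_2\sigma(W_1x)$ of \cite{Katende}, with all weights trained and no noise, we prove:
\begin{enumerate}[label=(\roman*), leftmargin=*]
\item \emph{universality}: after the loss has settled, the predictions can follow any given vector field on a ball, up to an arbitrarily small $C^1$ error (Theorem~\ref{thm:universal});
\item \emph{chaos at every small step size}: on one fixed problem, almost any two initializations in an open set give predictions that differ by a fixed amount infinitely often, even under $t^{-1/2}$ step decay (Theorem~\ref{thm:chaos}); and
\item \emph{failure of all analytic surrogates} to track these predictions at small steps (Proposition~\ref{prop:surrogate}).
\end{enumerate}
The mechanism is that the iterates cross two activation boundaries in a cycle of period three, whose orientation is forced. The cycle exerts a force along the set of minimizers, and this force is not a gradient.

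The closest earlier results are the following. Josz and Lai \cite{JoszLai} showed that constant-step subgradient iterates can drift away from non-strict local minima, including minima of ReLU networks. R\'ios-Zertuche \cite{Rios} built Lipschitz functions, tailored to a chosen sequence, on which the vanishing-step method does not converge. Li, Zhou and Yan \cite{LZY} compared the finite-time sensitivities of ReLU gradient descent and gradient flow. Motion along minimizers over $\eta^{-2}$ steps is known for noisy gradient descent \cite{LWA} and for normalized gradient descent \cite{ALP}, where it reduces sharpness. Our force is an instance of the order-dependent second-order term that arises when gradient steps on several losses are composed \cite{Smith}; here the activation boundaries choose the order. The notion of universality is modelled on realization theorems in other settings \cite{Tao,AFP}, and cutting out a manifold by distance constraints is the idea behind Kempe's linkages \cite{Kempe}.

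Our training sets are constructed, and the minimizers are local. The results determine what a general stability theory can assert. They make no claim about typical data.

\section{Setup and Notation}

With $\sigma(s)=\max\{0,s\}$, the network and the loss are
\begin{equation}
\label{eq:loss}
f(x;\theta)=W_2\sigma(W_1x)=\sum_{j=0}^m a_j\,\sigma(w_j\cdot x),
\qquad
\Loss(\theta)=\frac12\sum_{(x,y)\in S}|f(x;\theta)-y|^2+\frac\lambda2|\theta|^2 .
\end{equation}
Here $w_j\in\R^d$, $a_j\in\R^{d'}$, the training set $S$ is finite, and $\lambda>0$. The \emph{preactivations} are the numbers $w_j\cdot x$ for training inputs $x$. The \emph{activation pattern} records which of them are positive. Training is
\[
\theta_{t+1}=\theta_t-\eta_t\nabla\Loss(\theta_t),
\]
with the gradient computed by backpropagation and $\sigma'(0)=0$.

A schedule of positive steps is \emph{admissible} if $\eta_0\le 1/3$ and
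\[
0\le\eta_t-\eta_{t+1}\le\eta_t^3\qquad\text{for all }t.
\]
Small constant steps are admissible. So is $\eta_t=(t+t_0)^{-a}$ for $0<a\le 1/2$ and large $t_0$. We use two time scales,
\[
T_t=\sum_{s<t}\eta_s,\qquad \tau_t=\sum_{s<t}\eta_s^2 .
\]
Both tend to infinity, because $\eta_{t+1}^{-2}\le\eta_t^{-2}+3$.

For a test input $x_*$, the \emph{prediction} $\pi(\theta)\in\R^n$ consists of the first $n$ coordinates of $f(x_*;\theta)$, and $\pi_t=\pi(\theta_t)$. The closed ball of radius $r$ about the origin is $\B_r$. Constants $c,C>0$ and those in $O(\cdot)$ may depend on the network and the data. They never depend on the schedule or the initialization.

\section{Universality and chaos at small step sizes}

\subsection{Setting and main statement}

Any $C^1$ vector field on $\B_{1/2}$ can be extended so as to point inward outside $\B_1$. The hypothesis below therefore only keeps trajectories bounded.

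\begin{theorem}[Universality of small-step ReLU training]
\label{thm:universal}
Let $V$ be a $C^1$ vector field on $\B_2\subset\R^n$ with $V(\xi)\cdot\xi<0$ for $|\xi|\ge1$, and let $\lambda,\varepsilon>0$. There exist
\begin{itemize}[leftmargin=*]
\item a network, a training set and a test input;
\item a smooth disc $M$ of local minimizers of $\Loss$, with common value $\Loss_*$, that $\pi$ maps diffeomorphically onto $\B_2$;
\item a smooth field $\widetilde V$ with $\|\widetilde V-V\|_{C^1(\B_2)}<\varepsilon$, whose flow we denote by $\varphi^s$; and constants $\gamma,\delta,\bar\eta>0$,
\end{itemize}
with the following property. Take any admissible schedule with $\eta_0\le\bar\eta$, and any $\theta_0$ with $\Delta:=\dist(\theta_0,M\cap\pi^{-1}(\B_1))<\delta$. Put $t_*=\lceil\eta_0^{-3/2}\rceil$.
\begin{enumerate}[label=(\roman*), leftmargin=*]
\item For $t\le t_*$, we have $|\pi_t-\pi_0|\le C(\Delta+\sqrt{\eta_0})$.
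\item For $t\ge t_*$, we have $\dist(\theta_t,M)\le C\eta_t$ and $0\le\Loss(\theta_t)-\Loss_*\le C\eta_t$. The activation pattern has period three, and every preactivation has absolute value at least $c\eta_t$.
\item For every $T>0$ and all $s\ge t\ge t_*$ with $\gamma(\tau_s-\tau_t)\le T$,
\[
\big|\pi_s-\varphi^{\gamma(\tau_s-\tau_t)}(\pi_t)\big|\le C_T\,\eta_t .
\]
\end{enumerate}
\end{theorem}

The proof occupies the next three subsections. We build the network, show that its activation pattern locks into a cycle, and average over that cycle.

\subsection{A network with prescribed kink strengths}

Let $Z=(\R^2)^K$. In the $k$th plane, fix unit vectors $e_k,e_k'$ with $e_k\cdot e_k'=-1/2$. Put
\[
\psi(s)=3\sigma(s)-s,\qquad \phi(s)=3\cdot\mathbf 1_{s>0}-1,
\]
so that $\psi(s)=s\phi(s)\ge|s|$.

\begin{proposition}[Normal form of the loss]
\label{prop:network}
Fix integers $n,r,K\ge1$ and $\lambda>0$. There exist a network, training inputs, an orthogonal splitting $\theta=(u,z)$ in which $z\in Z$ is a component of $w_0$, a number $\mu>0$, and a smooth function $F(u)\ge0$, such that the following hold near a point $\bar\theta=(\bar u,0)$.
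\begin{enumerate}[label=(\alph*), leftmargin=*]
\item The zero set of $F$ is an analytic manifold with a chart $\chi\mapsto u(\chi)$, where $\chi\in\R^n$ and $u(0)=\bar u$. On it $|a_0|=1$, and $\nabla^2F$ is positive definite on its normal spaces. For some input $x_\circ$, the first $n$ outputs are a smooth function of $u$ that equals $\chi$ at $u(\chi)$.
\item Every polynomial of degree at most $r$ is the order-$r$ Taylor polynomial at $0$ of $\chi\mapsto\ell(a_0(\chi))$ for some linear form $\ell$.
\item For any linear forms $\alpha_k,\beta_k$ of $a_0$, the labels can be chosen so that, with $\kappa=\lambda+\mu$ and a constant $\Loss_*$,
\begin{equation}
\label{eq:normal}
\begin{split}
\Loss=\Loss_*+F(u)&+\sum_{k=1}^K\big[\alpha_k\psi(e_k\cdot z)+\beta_k\psi(e_k'\cdot z)\big]\\
&+\frac{\lambda+\mu|a_0|^2}{2}|z|^2+\frac{3\kappa|a_0|^2}{2}\sum_{k=1}^K\big[\sigma(e_k\cdot z)^2+\sigma(e_k'\cdot z)^2\big].
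\end{split}
\end{equation}
All preactivations other than $\sqrt{3\kappa}\,e_k\cdot z$ and $\sqrt{3\kappa}\,e_k'\cdot z$ are bounded away from zero.
\end{enumerate}
The neighborhood of $\bar\theta$ does not depend on the linear forms.
\end{proposition}

\begin{proof}
\emph{Step 1: a manifold of output weights.}
Let $N=\binom{n+r}{r}$, $d'=n+N+2$, $m=N+1$ and $\bar b=(N+2)^{-1/2}$. Choose $\nu_1,\dots,\nu_N\in\R^n$ so that the matrix of monomials $(\nu_i^I)_{i\le N,\,|I|\le r}$ is invertible. Write $a_0=(\chi,b_0,\dots,b_{N+1})$. Near $\bar a_0=(0,\bar b,\dots,\bar b)$, impose
\begin{equation}
\label{eq:quadrics}
b_0^2=\bar b^2,\qquad b_i\,(b_0+\nu_i\cdot\chi)=\bar b^2\quad(1\le i\le N),\qquad |a_0|^2=1 .
\end{equation}
The Jacobian in $(b_0,\dots,b_{N+1})$ is triangular and invertible, so the solutions form an analytic graph $a_0(\chi)$. On it $b_i=\bar b^2/(\bar b+\nu_i\cdot\chi)$ for $1\le i\le N$. The Taylor coefficient of $\chi^I$ in $b_i$ is $\nu_i^I$ times a nonzero number that depends only on $I$. This gives (b).

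The first $m$ equations in \eqref{eq:quadrics} have the form $(l_j\cdot a_0)(l_j'\cdot a_0)=\bar b^2$, $1\le j\le m$, with $l_j\cdot\bar a_0=\bar b$. Put $o_j=(l_j-l_j')/2$ and $R_j=(\bar b^2+|o_j|^2)^{1/2}$. For unit $a_0$,
\[
|o_j-(l_j\cdot a_0)a_0|^2=|o_j|^2+(l_j\cdot a_0)(l_j'\cdot a_0),
\]
so the $j$th equation says $|o_j-(l_j\cdot a_0)a_0|=R_j$. In particular $\bar a_j:=(o_j-\bar b\,\bar a_0)/R_j$ is a unit vector. The map $a\mapsto 2R_j(\bar a_j\cdot a)a-R_j\bar a_j$ sends the unit sphere to the sphere of radius $R_j$, and its differential at $\bar a_j$ is $2R_j$ times the identity. Hence, for unit vectors $a_0,a_j$ near $\bar a_0,\bar a_j$, the equation
\begin{equation}
\label{eq:link}
(l_j\cdot a_0)\,a_0+2R_j(\bar a_j\cdot a_j)\,a_j=o_j+R_j\bar a_j=:y_j
\end{equation}
is solvable for $a_j$ exactly when the $j$th equation holds, and it then determines $a_j$ analytically. The same is true of the linearized equations.

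\emph{Step 2: the data.}
Let $\R^d=(\R^{d'})^{m+1}\oplus Z$, with block inclusions $\iota_0,\dots,\iota_m$. Let $\mathbf n\in Z$ be the unit vector in the direction $-\sum_k(e_k+e_k')$. Its inner product with every $e_k$ and $e_k'$ is negative. Define isometries $U_j:\R^{d'}\to\R^d$ by $U_0=\iota_0$ and, for $j\ge1$,
\[
U_j=\iota_j\ \text{ on }\bar a_j^\perp,\qquad U_j\bar a_j=(\iota_j\bar a_j+\mathbf n)/\sqrt2 .
\]
The base point $\bar\theta$ has weights $\bar a_j$ and $\bar w_j=U_j\bar a_j$. Let $z$ be the $Z$-component of $w_0$, and let $u$ collect all other parameters.

The space $\R^d$ is the direct sum of $Z$ and the ranges $E_j$ of the $U_j$. A vector $x\in Z^\perp$ can therefore be specified by arbitrary values of $U_0^\top x,\dots,U_m^\top x$. Whenever we do not specify $U_j^\top x$, it is $-\bar a_j$, so that neuron $j$ is inactive on $x$ near $\bar\theta$. There are three kinds of data.

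\emph{Link data.} For $1\le j\le m$, take $x_j\in Z^\perp$ with $U_0^\top x_j=l_j$ and $U_j^\top x_j=2R_j\bar a_j$, with label $y_j$. It activates exactly the neurons $0$ and $j$.

\emph{Private data.} Fix $0\le j\le m$. Take $h_1,\dots,h_{d'}\in Z^\perp$ such that the vectors $U_j^\top h_i$ are orthonormal and have positive inner product with $\bar a_j$. Let $(g_l)$ be an orthonormal basis of $E_j^\perp$, and use all inputs $(h_i\pm\delta_0g_l)/\sqrt{2(d-d')}$. For small $\delta_0>0$ they activate only neuron $j$, and
\[
\Sigma_j:=\sum xx^\top=\sum_i h_ih_i^\top+\mu P_{E_j^\perp},\qquad \mu=\frac{d'\delta_0^2}{d-d'},
\]
where $P_{E_j^\perp}$ is the orthogonal projection. Thus $\Sigma_j\succ0$, $U_j^\top\Sigma_jU_j=I$, and $\Sigma_0z=\mu z$ for $z\in Z$. Label these inputs by $y=Y_j\Sigma_j^{-1}x$, where, viewing linear forms as vectors,
\[
Y_j=U_j^\top(\Sigma_j+\lambda I)+\mathbf 1_{j=0}\sum_k\big(\alpha_ke_k^\top+\beta_ke_k'^{\top}\big).
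\]
Up to a constant, they contribute $\frac12|a_j|^2w_j^\top\Sigma_jw_j-a_j^\top Y_jw_j$ to the loss.

\emph{Kink data.} For each $k$, take the pairs $(\sqrt{3\kappa}\,e_k,\,-3\alpha_k/\sqrt{3\kappa})$ and $(\sqrt{3\kappa}\,e_k',\,-3\beta_k/\sqrt{3\kappa})$. The neurons $j\ge1$ are inactive on them, by the choice of $\mathbf n$.

\emph{Step 3: the loss.}
Adding these contributions and the weight decay gives \eqref{eq:normal} with
\[
\begin{split}
2F={}&\sum_{j=0}^m\Big(\big|\Sigma_j^{1/2}\big(|a_j|w_j-U_ja_j/|a_j|\big)\big|^2+\lambda|w_j-U_ja_j|^2\Big)\\
&+\sum_{j=1}^m\big|(w_0\cdot x_j)a_0+(w_j\cdot x_j)a_j-y_j\big|^2,
\end{split}
\]
where $w_0$ is replaced by $w_0-z$. This proves (c).

The function $F$ vanishes exactly when $w_j=U_ja_j$ and $|a_j|=1$ for all $j$, and \eqref{eq:link} holds. By Step 1 this set is an analytic graph over $\chi$. Since $F$ is a sum of squares, the kernel of $\nabla^2F(\bar u)$ is given by the linearizations of the same equations, and so has dimension $n$. By continuity, $\nabla^2F$ is positive definite on the normal spaces near $\bar u$. Finally, take $x_\circ\in Z^\perp$ with $a_0\cdot U_0^\top x_\circ\equiv b_0/\bar b$. Its output is $(w_0\cdot x_\circ)a_0$, which equals $a_0(\chi)$ at $u(\chi)$. This proves (a).
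\end{proof}

\subsection{Why the activation pattern locks into one cycle}

Each plane of $Z$ carries two kinks. The next proposition describes the two preactivations in units of the step size. Let
\[
G=\begin{pmatrix}1&-1/2\\-1/2&1\end{pmatrix}.
\]

\begin{proposition}[Global locking]
\label{prop:lock}
For $R,\kappa>0$ there are $\varepsilon_0,C_0>0$ with the following property. Take an admissible schedule with $\eta_0\le\varepsilon_0$. On an interval of times starting at $t_1$, suppose that $\omega_t=(p_t,q_t)^\top$ satisfies $|\omega_t|\le R$ and
\begin{equation}
\label{eq:clock}
\Big|\,\omega_{t+1}-\omega_t+G\binom{\alpha(t)\phi(p_t)}{\beta(t)\phi(q_t)}+\kappa\eta_t\big(\omega_t+3G\sigma(\omega_t)\big)\Big|\le\varepsilon_0\eta_t .
\end{equation}
Suppose also that $|\alpha(t)-8|\le10^{-3}$ and $|\beta(t)-2|\le10^{-3}$, and that $\alpha,\beta$ change by at most $\varepsilon_0\eta_t$ at step $t$. Then, once $T_t-T_{t_1}\ge C_0$, the signs of $\omega_t$ repeat the cycle $(+,-),(-,+),(-,-)$, and $|p_t|,|q_t|\ge1/20$.
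\end{proposition}

\begin{proof}
Count $0$ as negative, and encode the signs by letters. For small $\varepsilon_0$, the increments are as follows, up to an error of $0.01$ in each coordinate:
\[
\begin{array}{c|cccc}
&\mathsf A=(+,-)&\mathsf B=(-,+)&\mathsf C=(-,-)&\mathsf D=(+,+)\\\hline
p_{t+1}-p_t&-17&10&7&-14\\
q_{t+1}-q_t&10&-8&-2&4
\end{array}
\]

\emph{The word $\mathsf{ABC}$ occurs within a bounded number of steps.}
After boundedly many steps, $p_t$ enters $[-17.01,10.01]$ and stays there. From then on, $p_t>0$ implies $p_{t+1}<0$. The table gives these rules:
\begin{itemize}[leftmargin=*]
\item $\mathsf D$ is followed by $\mathsf B$, and $\mathsf C$ is followed by $\mathsf A$ or $\mathsf C$.
\item $\mathsf{BBC}$ does not occur, since $\mathsf{BB}$ raises $p$ by almost $20$.
\item $\mathsf{BA}$ is followed by $\mathsf B$, since $\mathsf{BA}$ raises $q$.
\item $\mathsf{DBC}$ is followed by $\mathsf{AB}$, since $\mathsf{DBC}$ raises $p$ and $\mathsf{DBCA}$ raises $q$.
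\end{itemize}
Up to an error of $0.03$, the bounded quantity $p+2q$ changes by $+3$ on $\mathsf A,\mathsf C$ and by $-6$ on $\mathsf B,\mathsf D$. Hence the letter $\mathsf B$ occurs with bounded gaps.

Suppose that $\mathsf{ABC}$ is absent from a long window. Apart from boundedly many initial letters, every maximal run of letters from $\{\mathsf A,\mathsf C\}$ follows a $\mathsf B$. If the run starts with $\mathsf A$, it has length one. If it starts with $\mathsf C$, the letter before $\mathsf{BC}$ cannot be $\mathsf A$, $\mathsf B$ or $\mathsf C$. The run is then $\mathsf{CA}$ and is preceded by $\mathsf{DB}$. So, up to a bounded error, at least half of the letters are $\mathsf B$ or $\mathsf D$. Then $p+2q$ decreases linearly, which bounds the length of the window.

\emph{The cycle persists.}
Suppose that the letters at times $t,t+1,t+2$ are a cyclic shift of $\mathsf{ABC}$. Let $P$ be the value of $p$ at $\mathsf A$, and $Q$ the value of $q$ at $\mathsf B$. Up to $0.02$ in each coordinate, the three states are
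\[
\mathsf A:(P,\,Q-10),\qquad \mathsf B:(P-17,\,Q),\qquad \mathsf C:(P-7,\,Q-8).
\]
Hence $0<P\le7.02$ and $0<Q\le8.02$. Sum \eqref{eq:clock} over the three steps. The values of $\phi$ sum to zero in each coordinate, so for small $\varepsilon_0$
\[
\omega_{t+3}-\omega_t=\kappa\eta_t\left[\binom{24-6P+\frac32Q}{18+\frac32P-6Q}+\mathrm{err}\right],\qquad|\mathrm{err}|\le1 .
\]
Only four coordinates of the three states can be within $0.1$ of zero: $p$ at $\mathsf A$, $p$ at $\mathsf C$, $q$ at $\mathsf B$, and $q$ at $\mathsf C$. In these four cases the corresponding entry of the displayed column vector is, respectively, above $23$, below $-5$, above $17$, and below $-18$.

Thus a coordinate within $0.1$ of zero moves at least $4\kappa\eta_t$ further to its own side in three steps. Every other coordinate moves by $O(\eta_t)$. The letter at time $t+3$ is therefore the letter at time $t$, and the cycle persists by induction. After $T_t$ has increased by a further bounded amount, all coordinates stay at least $1/20$ from zero.
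\end{proof}

\subsection{The drift along the minimizers}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
\emph{Step 1: choice of the labels.}
By approximation, we may assume that $V$ is a polynomial of degree at most $r/2$, with $r\ge2$. We may also shrink $\varepsilon$ so that every field within $\varepsilon$ of $V$ points strictly inward on $1\le|\xi|\le2$. Apply Proposition~\ref{prop:network} with $K=2n+1$, and let $g(\chi)=Du(\chi)^\top Du(\chi)$.

For functions $\alpha_k,\beta_k$ of $\xi\in\B_2$, define
\begin{equation}
\label{eq:force}
\Omega=\sum_{k=1}^K\Big[\alpha_k\nabla\alpha_k+\big(\beta_k+\tfrac12\alpha_k\big)\nabla\beta_k\Big].
\end{equation}
Put $A=-g(0)V$ and $\Psi=|A|^2+|\xi|^2$. For a small $\zeta>0$, let the pairs $(\alpha_k,\beta_k)$ be
\[
(8+\zeta A_i,\ 2+\zeta\xi_i),\qquad(8-\zeta A_i,\ 2-\zeta\xi_i)\qquad(1\le i\le n),\qquad(8-\zeta^2\Psi/8,\ 2).
\]
These are polynomials of degree at most $r$. The first $2n$ pairs contribute $\zeta^2(\nabla\Psi+A)$ to $\Omega$. The last contributes $-\zeta^2\nabla\Psi+\zeta^4\Psi\nabla\Psi/64$. Hence $-\zeta^{-2}g(0)^{-1}\Omega\to V$ in $C^1$ as $\zeta\to0$. Fix $\zeta$ so that this error is below $\varepsilon/2$ and all pairs are within $10^{-4}$ of $(8,2)$.

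By Proposition~\ref{prop:network}(b), for $|I|\le r$ there is a linear form with $\ell_I(a_0(\chi))=\chi^I+O(|\chi|^{r+1})$. Then $\rho^{-|I|}\ell_I(a_0(\rho\xi))\to\xi^I$ in $C^2(\B_2)$ as $\rho\to0$. So each of our polynomials is a $C^2$ limit of linear forms of $a_0(\rho\xi)$. Fix a small $\rho$, let $\alpha_k,\beta_k$ denote these linear forms from now on, and choose the labels accordingly. With $\Omega$ computed from them, set
\[
M=\{(u(\rho\xi),0):\xi\in\B_2\},\qquad x_*=x_\circ/\rho,\qquad \widetilde V=-\zeta^{-2}g(\rho\xi)^{-1}\Omega,\qquad\gamma=\zeta^2/\rho^2 .
\]
For small $\rho$ we have $\|\widetilde V-V\|_{C^1}<\varepsilon$, and each $(\alpha_k,\beta_k)$ is within $10^{-3}$ of $(8,2)$ on a neighborhood of $M$. By \eqref{eq:normal}, every point of $M$ is a local minimizer with value $\Loss_*$.

\emph{Step 2: approach to $M$.}
Use tubular coordinates $u=u(\rho\xi)+J(\xi)v$, where the columns of $J$ form a smooth orthonormal normal frame. Then $\pi=\xi+O(|v|)$ and $F=\frac12v^\top H(\xi)v+O(|v|^3)$, with $H$ uniformly positive definite. The Euclidean metric is $\operatorname{diag}(\rho^2g(\rho\xi),I)+O(|v|)$. So $\nabla F$ has $\xi$-component $O(|v|^2)$ and $v$-component $Hv+O(|v|^2)$.

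Fix a small $\delta_1>0$. We argue up to the first exit from $\{|\xi|\le3/2,\ |v|+|z|\le\delta_1\}$, and will see that there is none. On this set, \eqref{eq:normal} gives
\begin{equation}
\label{eq:onestep}
|u_{t+1}-u_t|\le C\eta_t(|v_t|+|z_t|),\qquad|v_{t+1}|\le(1-c\eta_t)|v_t|+C\eta_t|z_t| .
\end{equation}
It also gives $z\cdot\nabla_z\Loss\ge c|z|$ and $|\nabla_z\Loss|\le C$. Expanding $|z_{t+1}|^2$, we find that $|z_{t+1}|\le|z_t|-c\eta_t$ when $|z_t|/\eta_t$ exceeds a constant, while $|z_{t+1}|\le|z_t|+C\eta_t$ always. Since $\eta_t-\eta_{t+1}\le\eta_t^3$, induction yields
\begin{equation}
\label{eq:approach}
|z_t|\le\max\{|z_0|-cT_t,\ C\eta_t\},\qquad\text{and then}\qquad|v_t|+|z_t|\le C\big(\Delta e^{-cT_t}+\eta_t\big).
\end{equation}
For small $\delta$ and $\bar\eta$, this excludes an exit through $|v|+|z|=\delta_1$. Summing \eqref{eq:onestep} gives $|u_t-u_0|\le C(\Delta+\sqrt{\eta_0})$ for $t\le t_*$. This proves (i), and $|\xi_t|\le5/4$ for $t\le t_*$.

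Up to time $t_*$ we have $\eta_t\ge\eta_0/2$, so $T_{t_*}\ge\eta_0^{-1/2}/2$. The ratio $e^{-cT_t}/\eta_t$ is decreasing in $t$, and it is at most $1$ at $t_*$. Therefore
\begin{equation}
\label{eq:X}
X_t:=(v_t,z_t)/\eta_t\quad\text{satisfies}\quad|X_t|\le C\qquad(t\ge t_*).
\end{equation}

\emph{Step 3: locking.}
Fix $k$, and let $(p_t,q_t)=(e_k\cdot z_t,\,e_k'\cdot z_t)/\eta_t$. By \eqref{eq:approach}, this pair is bounded once $T_t\ge C$. We have $|a_0|^2=1+O(|v|)$ and $\eta_{t+1}/\eta_t=1+O(\eta_t^2)$. So \eqref{eq:normal} gives \eqref{eq:clock}, with $\alpha(t),\beta(t)$ the values of $\alpha_k,\beta_k$ at $u_t$, and with right side $C(\delta+\bar\eta)\eta_t$. By \eqref{eq:onestep}, the same quantity bounds the change of $\alpha_k,\beta_k$ in one step. For small $\delta$ and $\bar\eta$, Proposition~\ref{prop:lock} shows that every plane is locked before time $t_*$. Together with \eqref{eq:X}, this proves (ii) up to the exit time. Different planes may be at different stages of their cycles. We call the list of these $K$ stages at time $t_*$ the \emph{phase} of the run.

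\emph{Step 4: averaging.}
Let $t\ge t_*$ and $\eta=\eta_t$. Write $\eta_{t+i}=\eta(1-\vartheta_i\eta^2)$, with $0\le\vartheta_i\le3$ for $i\le3$. For a given phase, the next three updates are fixed polynomial maps. Their composition defines a map $(\xi_t,X_t)\mapsto(\xi_{t+3},X_{t+3})$ on the whole convex set $\B_{3/2}\times\B_C$. This map is smooth in $(\xi,X,\eta,\vartheta)$ up to $\eta=0$, because $v_{t+3}$ and $z_{t+3}$ vanish at $\eta=0$. Its Taylor remainders in $\eta$ are therefore bounded in $C^1$ as functions of $(\xi,X)$.

We compute the leading terms. Each of the three steps moves $u$ by
\begin{equation}
\label{eq:ustep}
-\eta^2\Big(JH\,\frac{v_t}{\eta}+\sum_k\big[\psi(p^{(k)})\nabla_u\alpha_k+\psi(q^{(k)})\nabla_u\beta_k\big]\Big)+O(\eta^3),
\end{equation}
where $(p^{(k)},q^{(k)})$ is the current state of plane $k$ and $\psi$ is read on its prescribed linear branch. Drop the index $k$. Up to $O(\eta)$, the states at the three letters satisfy
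\[
p_{\mathsf B}=p_{\mathsf A}-2\alpha-\tfrac12\beta,\qquad p_{\mathsf C}=p_{\mathsf A}-\alpha+\tfrac12\beta,\qquad q_{\mathsf A}=q_{\mathsf B}-\alpha-\beta,\qquad q_{\mathsf C}=q_{\mathsf B}-\tfrac12\alpha-2\beta .
\]
The sums over one cycle are thus, again up to $O(\eta)$,
\begin{equation}
\label{eq:asym}
\sum\psi(p)=2p_{\mathsf A}-p_{\mathsf B}-p_{\mathsf C}=3\alpha,\qquad\sum\psi(q)=2q_{\mathsf B}-q_{\mathsf A}-q_{\mathsf C}=3\big(\beta+\tfrac12\alpha\big).
\end{equation}
They depend neither on $X_t$ nor on the phase. The first term of \eqref{eq:ustep} is normal to $M$. Comparison with \eqref{eq:force} now gives
\begin{equation}
\label{eq:slow}
\xi_{t+3}=\xi_t+3\gamma\eta^2\,\widetilde V(\xi_t)+O_{C^1}(\eta^3).
\end{equation}

In the update of $z/\eta$, the terms $\alpha_k\phi(p^{(k)})e_k$ and $\beta_k\phi(q^{(k)})e_k'$ cancel over one cycle up to $O(\eta^2)$, since $u$ moves by $O(\eta^2)$. Each kink is active once per cycle. Using also the normal part of \eqref{eq:ustep}, we obtain
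\begin{equation}
\label{eq:fast}
X_{t+3}=X_t-\eta\big(\mathcal H(\xi_t)X_t+\mathbf b(\xi_t)\big)+O_{C^1}(\eta^2).
\end{equation}
Here $\mathbf b$ is one of finitely many smooth functions. The matrix $\mathcal H$ is block diagonal, with the positive definite blocks $3H$ and $3\kappa(I+e_ke_k^\top+e_k'e_k'^\top)$.

Since $\widetilde V$ points inward, \eqref{eq:slow} gives $|\xi_{t+3}|\le|\xi_t|$ whenever $|\xi_t|\ge1$. So there is no exit, and (ii) holds for all $t\ge t_*$. Finally, \eqref{eq:slow} is Euler's method for $\widetilde V$ with step $\gamma(\tau_{t+3}-\tau_t)$ and an error of $O(\eta_t)$ per unit time. Gr\"onwall's inequality and $\pi_t=\xi_t+O(\eta_t)$ give (iii).
\end{proof}

\paragraph{Takeaway (the order of the crossings).}
In \eqref{eq:asym}, the second kink feels the strength of the first, but the first does not feel the second. This asymmetry produces the term $\frac12\alpha\nabla\beta$, which need not be a gradient. Every vector field is a sum of such terms.

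\subsection{Nonexistence of a small-step stability threshold}

\begin{theorem}[Chaos at every small step size]
\label{thm:chaos}
For every $\lambda>0$ there exist a network, a training set, a test input, a nonempty bounded open set $\mathcal U$ of parameters, and constants $c_*,\bar\eta>0$ with the following property. For every admissible schedule with $\eta_0\le\bar\eta$, Theorem~\ref{thm:universal}(ii) holds for all $\theta_0\in\mathcal U$, and:
\begin{enumerate}[label=(\alph*), leftmargin=*]
\item for every sequence $(\widehat\pi_t)$, Lebesgue-almost every $\theta_0\in\mathcal U$ satisfies
\[
\limsup_{t\to\infty}|\pi_t-\widehat\pi_t|\ge c_*;
\]
\item for almost every $\theta_0\in\mathcal U$, the Jacobians $\partial\theta_t/\partial\theta_0$ exist and
\[
\liminf_{t\to\infty}\ \tau_t^{-1}\log\|\partial\theta_t/\partial\theta_0\|\ge c_*.
\]
\end{enumerate}
\end{theorem}

In (a) we may take for $\widehat\pi_t$ the predictions of any given run. Thus almost every perturbation of its initialization within $\mathcal U$, however small, changes the prediction by more than $c_*/2$ infinitely often. Taking all periodic sequences with rational entries shows that almost no run has convergent or asymptotically periodic predictions.

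\begin{proof}
\emph{Step 1: the vector field.}
The suspension of the toral automorphism $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ is a smooth flow on a closed $3$-manifold $\mathcal A$. Its tangent bundle splits into three invariant line bundles: an exponentially expanded one, an exponentially contracted one, and the flow direction. Embed $\mathcal A$ in the interior of $\B_{1/2}\subset\R^6$. On a tubular neighborhood, lift the field by a metric connection of the normal bundle and add radial contraction in the fibers. Glue this to the field $-\xi$ away from $\mathcal A$, and call the result $V$.

Along $\mathcal A$ there is a continuous invariant splitting $\R^6=E^u\oplus E^{cs}$, where $E^u$ is the expanded line. On $E^{cs}$, the derivative of the forward flow is bounded by some $K_0\ge1$. Choose $T$ so that the time-$T$ map expands $E^u$ by at least $3K_0$. Put $\mathcal Q_\xi(h)=|h^u|^2-|h^{cs}|^2$ and $\Lambda=4K_0^2$. For the flow of $V$ and for $\xi\in\mathcal A$,
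\begin{equation}
\label{eq:cone}
\mathcal Q_{\varphi^T(\xi)}\big(D\varphi^T(\xi)h\big)>\Lambda\,\mathcal Q_\xi(h)+|h|^2\qquad(h\ne0).
\end{equation}
Extend $\mathcal Q$ to a continuous family of quadratic forms. On a thin closed tube $\mathcal N$ around $\mathcal A$, inequality \eqref{eq:cone} still holds, each $\mathcal Q_\xi$ takes a positive value, and $\varphi^T(\mathcal N)\subset\operatorname{int}\mathcal N$. These properties are $C^1$-open in the vector field. Apply Theorem~\ref{thm:universal} with $\varepsilon$ so small that they hold for the flow of $\widetilde V$.

Let $\mathcal U$ be a small ball around a point of $M$ whose prediction lies in $\mathcal A$. Choose times $s_0=t_*<s_1<\cdots$, congruent modulo $3$, with $\gamma(\tau_{s_{i+1}}-\tau_{s_i})=T+O(\eta_0^2)$. For small $\bar\eta$, parts (i) and (iii) of Theorem~\ref{thm:universal} give $\xi_{s_i}\in\mathcal N$ for every $i$ and every $\theta_0\in\mathcal U$.

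\emph{Step 2: two runs.}
Consider two runs with the same phase. Put $h_t=\xi_t'-\xi_t$ and $d_t=|X_t'-X_t|$. By \eqref{eq:slow} and \eqref{eq:fast},
\begin{align*}
d_{t+3}&\le(1-c\eta_t)d_t+C\eta_t|h_t|,\\
h_{t+3}&=\big(I+3\gamma\eta_t^2D\widetilde V(\xi_t)\big)h_t+O\big(\eta_t^2|h_t|^2+\eta_t^3(|h_t|+d_t)\big).
\end{align*}
Let $\Gamma=2C/c$. If $d_t\le\Gamma|h_t|$, then $|h_{t+3}|\ge(1-O(\eta_t^2))|h_t|$ and $d_{t+3}\le\Gamma(1-c\eta_t/2)|h_t|$. So the condition $d_t\le\Gamma|h_t|$ is preserved. Under this condition, Gr\"onwall's inequality gives
\[
\xi_{s_{i+1}}=\varphi^T(\xi_{s_i})+O(\eta_0),\qquad h_{s_{i+1}}=D\varphi^T(\xi_{s_i})h_{s_i}+O\big((\eta_0+|h_{s_i}|)\,|h_{s_i}|\big).
\]
For small $c_*$ and $\bar\eta$, the term $|h|^2$ in \eqref{eq:cone} absorbs these errors. Hence
\begin{equation}
\label{eq:growth}
\mathcal Q_{\xi_{s_{i+1}}}(h_{s_{i+1}})\ge\Lambda\,\mathcal Q_{\xi_{s_i}}(h_{s_i})\qquad\text{if }d_{s_i}\le\Gamma|h_{s_i}|\text{ and }|h_{s_i}|\le4c_* .
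\end{equation}
By compactness, we can shrink $c_*$ so that every subset of $\mathcal N$ of diameter at most $4c_*$ admits one vector $e$ with $\mathcal Q_\xi(e)>0$ throughout. Then shrink $\bar\eta$ so that $|\pi_t-\xi_t|\le c_*$ for $t\ge t_*$.

\emph{Step 3: null sets.}
The map $\theta_0\mapsto\theta_t$ has finitely many polynomial branches. Each is a local diffeomorphism at the points of $\mathcal U$ where it is used, since every step has Jacobian $I+O(\eta_0)$. So images of Borel sets are Borel, and preimages of null sets are null.

Fix $i$ and a phase. Let $\mathcal E$ be the Borel set of $\theta_0\in\mathcal U$ that have this phase and satisfy $|\pi_t-\widehat\pi_t|\le c_*$ for all $t\ge s_i$. Any two runs from $\mathcal E$ have $|h_t|\le4c_*$ for $t\ge s_i$. Choose $e$ as above for the set of their values $\xi_{s_i}$. Suppose that two of them had the same $X_{s_i}$, with $h_{s_i}$ a nonzero multiple of $e$. Then \eqref{eq:growth} would make $\mathcal Q(h)$ tend to infinity, although $h$ is bounded.

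So the image of $\mathcal E$ under $\theta_0\mapsto(\xi_{s_i},X_{s_i})$ meets each line in the direction $(e,0)$ at most once. By Fubini's theorem this image is null, and hence so is $\mathcal E$. A countable union over $i$ and the phases proves (a).

For (b), almost every run avoids all activation boundaries, so its Jacobians exist and are invertible. Choose a tangent vector at $\theta_0$ whose image at time $t_*$ is $(e,0)$, with $\mathcal Q_{\xi_{t_*}}(e)>0$. Apply \eqref{eq:growth} to nearby runs and differentiate. The $\xi$-component of the image at time $s_i$ then has length at least a positive multiple of $\Lambda^{i/2}$. Between $s_i$ and $s_{i+1}$, this lower bound deteriorates by at most a bounded factor, by Step 2 and the bound on one-step Jacobians. Since $\tau_{s_i}\le\tau_{t_*}+2iT/\gamma$, part (b) follows after a last reduction of $c_*$.
\end{proof}

\begin{remark}[Role of weight decay]
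For $\lambda=0$, homogeneity shows that one step changes $\|W_1\|_F^2-\|W_2\|_F^2$ by exactly
\[
\eta_t^2\big(\|\nabla_{W_1}\Loss\|_F^2-\|\nabla_{W_2}\Loss\|_F^2\big).
\]
The second gradient is continuous and vanishes at local minimizers. So without weight decay, an oscillation with gradients of order one cannot persist close to a compact set of minimizers. Any $\lambda>0$ removes this obstruction.
\end{remark}

\subsection{Why no analytic surrogate reproduces the dynamics}

\begin{proposition}[Surrogates come to rest]
\label{prop:surrogate}
In the problem of Theorem~\ref{thm:chaos}, replace $\sigma$ by any real-analytic activation, such as softplus, GELU or SiLU of any sharpness. There is $\eta'>0$ such that, for every admissible schedule with $\eta_0\le\eta'$, surrogate training converges from every $\theta_0\in\mathcal U$. For almost every $\theta_0\in\mathcal U$, the surrogate predictions $\pi_t'$ and the ReLU predictions from the same initialization satisfy $\limsup_t|\pi_t-\pi_t'|\ge c_*$.
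\end{proposition}

\begin{proof}
The surrogate loss $\Loss'$ is analytic and coercive. Take a compact sublevel set containing $\mathcal U$, and let $L$ bound the gradient and the Hessian on its unit neighborhood. For $\eta_0\le\eta':=\min\{\bar\eta,1/L\}$, the iterates stay in the sublevel set and
\[
\Loss'(\theta_t)-\Loss'(\theta_{t+1})\ge\tfrac12\eta_t|\nabla\Loss'(\theta_t)|^2=\tfrac12|\nabla\Loss'(\theta_t)|\,|\theta_{t+1}-\theta_t| .
\]
For an analytic function, a bounded sequence that satisfies this inequality, and moves only when the value decreases, converges \cite[Theorem~3.2]{AMA}. On the other hand, apply Theorem~\ref{thm:chaos}(a) to all constant rational sequences. For almost every $\theta_0$, it gives $\limsup_t|\pi_t-\widehat\pi|\ge c_*$ for every rational vector $\widehat\pi$, and by continuity for every $\widehat\pi$. Take $\widehat\pi=\lim_t\pi_t'$.
\end{proof}

\paragraph{Diagnostic message.}
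For a constant step $\eta$, the runs of Theorem~\ref{thm:chaos} eventually stay at distance $c\eta$ from all activation boundaries. Near them, the Jacobian of the update map has norm at most $1+C\eta$. So the bounded-Jacobian assumption of \cite{Katende} holds with a constant arbitrarily close to $1$, and the runs are nevertheless chaotic.

\section{Implications}

There is no general stability guarantee for ReLU training that is uniform in time and whose error vanishes with the perturbation and the step size. Random initialization does not help. The set $\mathcal U$ is open and independent of the schedule, so any nondegenerate Gaussian initialization lands in it with a fixed positive probability.

Convergence of the loss says little about convergence of the model. With $\eta_t=(t+t_0)^{-1/2}$, the loss in Theorem~\ref{thm:chaos} converges at rate $t^{-1/2}$, and the iterates approach the local minimizers at the same rate. The predictions never settle. In particular, the known convergence of the loss values \cite{DDKL,BP} cannot be upgraded to convergence of the iterates for this schedule, even with one hidden layer.

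The late phase of ReLU training also cannot, in general, be described as the minimization of an implicit regularizer. If $V$ has a hyperbolic periodic orbit, then so does $\widetilde V$ for small $\varepsilon$. No function decreases strictly along such an orbit. A description of the late phase has to retain the order in which activation boundaries are crossed.

\section{Conclusion}

The failure of smoothness in ReLU networks changes what gradient descent does, at every small step size. Near a set of nonsmooth minimizers, the activation pattern can lock into an oriented cycle, and such cycles can drive the predictions along an essentially arbitrary vector field. One hidden layer, the square loss and weight decay are enough. Our construction uses vector outputs and specially chosen data. It remains open whether the same holds for scalar outputs, and how large this drift is on natural data.

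\end{document}
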